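# Algorithmic Information Ratio Bounds for Moving and Hindsight Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zeevi bound the regret of adversarial decision making by $\log|\Pi|/\eta+T A(\eta)$, where $\Pi$ is the decision space and $A(\eta)$ is the maximin value of their Algorithmic Information Ratio (AIR). Their bound holds in expectation, against one decision fixed in advance. We show that the same quantity controls stronger benchmarks.

Our main algorithm keeps their guarantee up to a factor $1+\rho$. On every oblivious sequence of models it also competes with every *sequence* of decisions. Against a comparator with $S$ pieces, its regret is $O(\rho^{-2}\log^5T)\cdot\inf_{\eta\le1}\{S\log|\Pi|/\eta+TA(\eta)\}$, for all $S$ at once. Rewards need not be observed, and the overhead does not depend on the decision space, the model class or the feedback.

A second algorithm gives the bound with high probability against a comparator chosen after play, as Xu and Zeevi conjectured. This costs one logarithmic factor, which we prove necessary.

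## 1 Introduction

### 1.1 Background

A learner with partial feedback pays for information with regret. The information ratio of Russo and Van Roy (2016) measures the rate of exchange in one round of a Bayesian problem. Lattimore and György (2021) and Xu and Zeevi (2023) turned this measurement into algorithms for adversarial environments. The main theorem of Xu and Zeevi (their Theorem 3.1) bounds regret by $\log|\Pi|/\eta$ plus a sum of AIR values. With their minimax sampling rule (their Theorem 3.3), it gives

$$\max_{u\in\Pi}\ \mathbb E\sum_{t=1}^T\big[f_t(u)-f_t(\pi_t)\big]\le \frac{\log|\Pi|}{\eta}+T A(\eta). \tag{1}$$

The comparator in (1) never moves, and it is chosen outside the expectation. Xu and Zeevi leave both restrictions open: they list dynamic regret as a future direction, and they conjecture a high-probability extension.

Moving comparators are difficult because the right learning rate depends on how often they move. A large rate tracks changes but spoils (1). For multi-armed bandits, Zhang (2026) resolves this conflict by raising the rate only after observing enough extra reward to pay for it. In the general setting of (1), the learner may never observe a reward. We therefore ask:

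*Does AIR alone control regret against comparators that move, or that are chosen in hindsight?*

### 1.2 Contributions

**One algorithm for all comparator sequences.** Theorem 3.3 retains (1) up to a factor $1+\rho$, even against adaptive environments. Against oblivious ones, the same algorithm has regret within $O(\rho^{-2}\log^5T)$ of

$$B(S):=\inf_{0<\eta\le1}\Big\{\frac{S\log|\Pi|}{\eta}+TA(\eta)\Big\}$$

for every number of pieces $S$. The model may change in every round, and nothing is assumed about the shape of $A$. The number of decisions enters only through $\log|\Pi|$, as in (1).

**Certifying gains without observing rewards.** Our main tool is Lemma 2.2. Every randomized decision has a "lift," and any advantage over the lift can be converted into evidence of a real gain. The lemma holds for every model class and loses only powers of $\log T$.

**The exact price of hindsight.** Theorem 3.4 gives (1) with high probability against adaptive environments, with $A$ unchanged and the first term multiplied by $O(\log T)$. It also covers internal and swap regret. Theorem 3.5 shows that no algorithm avoids this factor.

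### 1.3 Related literature

For known $S$, the standard tool is fixed share (Herbster and Warmuth, 1998; Auer et al., 2002). Marinov and Zimmert (2021) show that adapting to unknown $S$ is impossible against adaptive adversaries, already for multi-armed bandits. Auer et al. (2019) and Wei and Luo (2021) adapt to unknown changes of a stochastic environment through randomly launched tests, a device we also use. Their bounds depend on the changes of the environment, whereas ours depend only on those of the comparator. Min and Russo (2023) apply the information ratio to non-stationary problems with a known prior.

The closest work to Theorem 3.3 is Zhang (2026), which follows Qian and Wei (2026) and proves $O(\sqrt{S|\Pi|T}\log^4T)$ regret for oblivious multi-armed bandits. We borrow its architecture: a fixed-share main learner, tests on dyadic intervals with priors that favor the main learner, and credit that pays for a larger learning rate. Zhang's credit is an importance-weighted estimate of observed reward. Ours is a shift of posterior mass, made valid by lifts. For multi-armed bandits Zhang's bound has fewer logarithms than ours. Zhang leaves linear bandits open, and Rumi et al. (2026) treat only their unconstrained version.

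The closest work to Theorem 3.4 is Foster et al. (2022), whose exponential-moment argument we adapt. Their bound uses the Hellinger form of the decision-estimation coefficient (DEC) of Foster et al. (2021), which is at least the KL form in (1). The new steps are a reverse comparison that needs no bound on likelihood ratios, and the matching lower bound. Chen et al. (2024) and Xu (2026) refine the estimation term for a fixed comparator, which is a separate direction.

## 2 Preliminaries and definition of lifts

### 2.1 Problem formulation

Let $\Pi$ be finite, with $|\Pi|\ge2$, and let $T\ge2$. A model $M$ in the known class $\mathcal M$ consists of a reward function $f_M:\Pi\to[0,1]$ and an observation law $M(\pi)$ for each decision. We assume that one probability measure dominates all these laws, as holds for countable or Gaussian observations. For $p\in\Delta(\Pi)$, write $f_M(p)=\mathbb E_{\pi\sim p}f_M(\pi)$.

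In round $t$ the environment picks $M_t\in\mathcal M$. The learner draws $\pi_t\sim p_t$ and sees only $o_t\sim M_t(\pi_t)$. Put $f_t=f_{M_t}$. An *adaptive* environment may use everything that happened before round $t$. An *oblivious* environment fixes $M_1,\dots,M_T$ in advance. For a deterministic sequence $u\in\Pi^T$, let

$$\mathfrak R_T(u)=\mathbb E\sum_{t=1}^T[f_t(u_t)-f_t(\pi_t)],\qquad S(u)=1+|\{t<T:u_t\ne u_{t+1}\}|.$$

Throughout, $C$ denotes a universal constant, and

$$J=\lceil\log_2T\rceil+1,\qquad K=4J,\qquad \kappa=K+1.$$

### 2.2 The maximin value of AIR

A *belief* is a finitely supported law $\nu$ of a pair $(M,z)$, where $z$ lies in a finite index set $Z$. Let $\nu_Z$ be the law of $z$. Let $\mathsf I_\pi(\nu)$ be the mutual information between $z$ and $o\sim M(\pi)$. With $Z=\Pi$, define

$$A(\eta)=\sup_\nu\min_{\pi\in\Pi}\Big\{\mathbb E_\nu[f_M(z)-f_M(\pi)]-\frac1\eta\mathsf I_\pi(\nu)\Big\}.$$

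This is $\sup_q\sup_\nu\inf_p\mathrm{AIR}_{q,\eta}(p,\nu)$ in the notation of Xu and Zeevi. It lies in $[0,1]$ and is nondecreasing in $\eta$. By their Lemma 2.5 it is at most $\mathrm{DEC}^{\mathrm{KL}}_\eta(\mathrm{conv}(\mathcal M))$, so all our upper bounds also hold with that quantity.

We will use unnormalized beliefs. A *mixture* is a finite formal sum $X=\sum_iw_iM_i$ with $w_i\ge0$. Its mass is $|X|=\sum_iw_i$. We extend $f_X$ and $X(\pi)$ linearly and put $V(X)=\max_\pi f_X(\pi)$. Define

$$\mathsf I_\pi(X_1,\dots,X_n)=\min_P\sum_i|X_i|\,\mathrm{KL}\big(X_i(\pi)/|X_i|,\,P\big),$$

where $P$ ranges over probability measures and terms of mass zero are omitted. This is the total mass times the mutual information between $i$ and the observation. It has four properties.

* **(F1)** For any $b_1,\dots,b_n\in\Delta(\Pi)$, with $X=\sum_iX_i$, some $\pi$ satisfies
$$\sum_if_{X_i}(b_i)\le f_X(\pi)+\frac1\eta\mathsf I_\pi(X_1,\dots,X_n)+A(\eta)|X|.$$
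* **(F2)** Replacing two arguments by their sum does not increase $\mathsf I_\pi$.
* **(F3)** If $(X,Y)$ and $(X',Y')$ have the same mass ratio, then $\mathsf I_\pi(X+X',Y+Y')\le\mathsf I_\pi(X,Y)+\mathsf I_\pi(X',Y')$. Also $\mathsf I_\pi(W,rW)=0$ for $r\ge0$.
* **(F4)** $\mathsf I_\pi(X,Y/r)\le\mathsf I_\pi(X,Y)$ for $r\ge1$.

For (F1), draw $i$, then draw $M$ from $X_i$ and $z$ from $b_i$ independently, and apply the definition of $A$ and data processing. Property (F2) is data processing, (F3) is convexity of mutual information in the channel, and (F4) is immediate from the formula.

### 2.3 Lifts

**Example 1 (An invisible gain).** Let $\Pi=\{1,2\}$, let nothing be observed, and let $f_M(1)-f_M(2)$ range over $[-\epsilon,1]$. Then $A(\eta)\le\epsilon$, and neither decision dominates the other. A learner who moves from decision 2 to decision 1 may gain a great deal, but can never verify it.

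A lift collects all such gains in one randomized decision. For $\eta\in(0,1]$ and $a\in\Delta(\Pi)$, put

$$\varepsilon(\eta)=A(\eta)+\frac1{\eta T},\qquad G_a(X,Y)=\max_\pi\Big\{f_Y(\pi)-f_Y(a)+\frac1\eta\mathsf I_\pi(X,Y)\Big\}\ge0.$$

Thus $G_a(X,Y)$ is small when $a$ is nearly optimal for $Y$ and no cheap decision distinguishes $X$ from $Y$.

**Definition 2.1 (Lift).** A distribution $e\in\Delta(\Pi)$ is an *$\eta$-lift* of $a$ if, for all mixtures with $|X|\le|Y|$,

$$V(X)-f_X(e)\le K\,G_a(X,Y)+K^2\varepsilon(\eta)|Y|. \tag{2}$$

**Lemma 2.2 (Existence of lifts).** *If $\log|\Pi|\le T$ and $\eta\in(0,1]$, every $a\in\Delta(\Pi)$ has an $\eta$-lift.*

The proof is in Section 5.1. For fixed $(X,Y)$, condition (2) is affine in $(a,e)$.

## 3 Algorithms

### 3.1 Two one-round rules

Fix $\rho\in(0,1]$ and put $\alpha=\rho/(10T)$. An *update rule* on $Z$ is a measurable map $(\pi,o)\mapsto Q[\pi,o]\in\Delta(Z)$ that takes finitely many values, with all coordinates at least $\alpha/|Z|$. We write $Q(z)$ for $Q[\pi,o](z)$, and $\mathbb E_{p,M}$ for expectation over $\pi\sim p$ and $o\sim M(\pi)$.

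The first rule competes with every decision and also with its own lifts.

**Lemma 3.1 (Master rule).** *Let $\eta_1,\dots,\eta_m\in(0,1]$, and assume $\log|\Pi|\le T$ if $m\ge1$. Let $Z=\Pi\sqcup\{1,\dots,m\}$, let $q\in\Delta(Z)$ be positive, and let $\eta>0$. There exist $a\in\Delta(\Pi)$, an $\eta_j$-lift $e^j$ of $a$ for each $j$, and an update rule $Q$ such that*

$$f_M(b_z)-f_M(a)\le A(\eta)+\frac{2\alpha}\eta+\frac1\eta\mathbb E_{a,M}\log\frac{Q(z)}{q(z)}\qquad\text{for all }M,z. \tag{3}$$

*Here $b_u$ is the point mass at $u\in\Pi$, and $b_j=e^j$.*

The second rule tests $a$. Its index $0$ stands for the hypothesis that $a$ cannot be improved.

**Lemma 3.2 (Probe rule).** *Let $\eta\in(0,1]$, let $e$ be an $\eta$-lift of $a$, and let $q\in\Delta(\{0\}\sqcup\Pi)$ be positive with $q(0)\ge3/4$. There exist $p\in\Delta(\Pi)$ and an update rule $Q$ such that, for all $M$ and $u\in\Pi$,*

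$$f_M(a)-f_M(p)\le\kappa\varepsilon(\eta)+\frac1\eta\mathbb E_{p,M}\log\frac{Q(0)}{q(0)}, \tag{4}$$

$$\frac{f_M(u)-f_M(e)}\kappa\le\kappa\varepsilon(\eta)+\frac1\eta\mathbb E_{p,M}\log\frac{Q(u)}{q(u)}. \tag{5}$$

By (5), a decision that clearly beats the lift gains weight. By (4), any loss of weight at index $0$ is paid for, in expectation, by real reward over $a$, up to the running cost $\kappa\varepsilon(\eta)$.

### 3.2 Certified Minimax Sampling (CMS)

The inputs are $T$, $\rho$ and a rate $\eta_0>0$. Let

$$R_0=\frac{\log|\Pi|}{\eta_0}+TA(\eta_0).$$

If $R_0\ge T$, any algorithm satisfies Theorem 3.3 below, so assume $R_0<T$. The *levels* $j=1,\dots,m$ are the positive integers with $\eta_j:=2^j\eta_0\le1$. Then $m<J$, and $\log|\Pi|\le T$ whenever $m\ge1$. Set

$$\sigma=\frac{\rho}{5J},\qquad L=\log\frac{4(|\Pi|+J)}\alpha,\qquad \beta=\frac{\rho\log|\Pi|}{2L},\qquad N_j=\frac{4\eta_jT\varepsilon(\eta_j)}L .$$

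A *probe* belongs to a level and to a dyadic interval $\{k2^i+1,\dots,(k+1)2^i\}\subseteq[T]$. It is *live* until its interval ends or it is retired. It starts with zero credit and with weights $(1-\alpha)\delta_0+\alpha\,\mathrm{Unif}(\{0\}\sqcup\Pi)$.

After a probe plays and obtains $Q=Q[\pi,o]$, it adds $c=\max\{0,3/4-Q(0)\}$ to its credit. Its new weights are $q'(0)=Q(0)+c$ and $q'(u)=Q(u)/(1+4c)$. These form a distribution with $q'(0)\ge3/4$ and $q'(u)\ge e^{-L}$, and

$$\log Q(0)\le\log q'(0)-c,\qquad \log Q(u)\le\log q'(u)+4c. \tag{6}$$

**Algorithm 1 (Certified Minimax Sampling).** Initialize the master weights to $q_1=(1-\alpha)\mathrm{Unif}(\Pi)+\alpha\,\mathrm{Unif}(Z)$. Every level starts *locked*, with counter $k_j=0$. In round $t$:

1. For each locked level $j$ and each dyadic interval starting at $t$, launch a probe with probability $\min\{1,(k_j+\beta)/N_j\}$.
2. Let $\hat\eta_t$ be the largest of $\eta_0$ and the rates of the unlocked levels. Apply Lemma 3.1 to $(q_t,\hat\eta_t)$ to get $a_t$, $(e_t^j)_j$ and $Q_t$.
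3. Draw $\xi_t$, equal to each level with probability $\sigma$ and to $0$ otherwise.
4. If $\xi_t=0$, play $a_t$ and set $q_{t+1}=Q_t[\pi_t,o_t]$.
5. If $\xi_t=j\ge1$, set $q_{t+1}=q_t$ and draw $i$ uniformly from $\{0,\dots,J-1\}$. If level $j$ has a live probe of length $2^i$, play and update that probe using Lemma 3.2 with $(a_t,e^j_t,\eta_j)$. Otherwise play $a_t$.
6. If the probe's credit has reached $L$, retire it and increase $k_j$ by one. If now $k_j\ge N_j$, unlock level $j$ permanently and retire all its probes.

Only finitely many states are reachable, so selecting the rules raises no measurability issue.

**Theorem 3.3 (Regret of CMS).** *For every model class, $\eta_0>0$ and $\rho\in(0,1]$, Algorithm 1 has both of the following guarantees.*

*(a) In every adaptive environment, every constant sequence $u$ satisfies*
$$\mathfrak R_T(u)\le(1+\rho)\frac{\log|\Pi|}{\eta_0}+TA(\eta_0).$$

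*(b) In every oblivious environment, every $u\in\Pi^T$ satisfies*
$$\mathfrak R_T(u)\le CJR_0+C\rho^{-2}J^5\,B(S(u)).$$

*In particular, if $\eta_0$ is chosen with $R_0\le2B(1)$, then (b) reads $\mathfrak R_T(u)\le C\rho^{-2}\log^5(T)\,B(S(u))$.*

The choice of $\eta_0$ is the one already needed for (1), and it does not involve $S$. By Marinov and Zimmert (2021), part (b) cannot extend to adaptive environments.

### 3.3 Comparators chosen in hindsight

Let $\Phi$ be a class of at least two maps from $\Pi$ to $\Pi$. Write $\phi(p)$ for the law of $\phi(\pi)$ when $\pi\sim p$. Constant maps give the usual regret, maps that change one decision give internal regret, and the class of all maps gives swap regret. Put

$$\Lambda=8+4\log\lceil2T^2\log|\Pi|\rceil,$$

which is $O(\log T)$ when $\log|\Pi|\le T$.

**Theorem 3.4 (High-probability regret).** *For every $\eta>0$ there is an algorithm such that, for every adaptive environment and $\delta\in(0,1)$, with probability at least $1-\delta$,*

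$$\max_{\phi\in\Phi}\sum_{t=1}^T[f_t(\phi(p_t))-f_t(p_t)]\le\frac{15\Lambda\log(|\Phi|/\delta)}\eta+TA(\eta)+1 .$$

**Theorem 3.5 (The logarithm is necessary).** *There is a universal $c>0$ with the following property. For infinitely many $T$ there exist a problem with observed rewards and $|\Pi|\le T^3$, and a rate $\eta\le1$, such that every algorithm suffers*

$$\max_{u\in\Pi}\sum_{t=1}^T[f_t(u)-f_t(p_t)]\ge c\log T\cdot\Big(\frac{\log|\Pi|}\eta+TA(\eta)\Big)$$

*with probability at least $1/2$ in some adaptive environment.*

## 4 Applications to bandits and partial monitoring

Suppose that, for some $\Gamma>0$ and $\lambda>1$, every belief admits a distribution $p$ whose expected regret is at most $(\Gamma\,\mathbb E_{\pi\sim p}\mathsf I_\pi)^{1/\lambda}$. Then $A(\eta)\le(\Gamma\eta)^{1/(\lambda-1)}$, and balancing the two terms gives

$$B(S)\le2(\Gamma S\log|\Pi|)^{1/\lambda}T^{1-1/\lambda}+S\log|\Pi|.$$

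Every information ratio bound therefore yields a switching regret bound that needs no knowledge of $S$.

**Linear bandits.** With Bernoulli rewards in dimension $d$, one can take $\lambda=2$ and $\Gamma=d/2$ (Russo and Van Roy, 2016, Proposition 5). Discretization gives $\log|\Pi|=O(d\log T)$. Hence CMS has regret $\tilde O(d\sqrt{ST})$ on any compact action set, for all $S$ at once. This answers the linear bandit question of Zhang (2026), apart from computational efficiency.

**Paid observations.** Suppose that one decision has reward zero and reveals the reward vector, while the others reveal nothing. Given a belief, let $\mathsf I$ be the information from the revealing decision, and let $x=\min\{1,\sqrt{\mathsf I/2}\}$. Play that decision with probability $x$, and otherwise play greedily. By Pinsker's inequality the regret is at most $2x$, and the information is at least $2x^3$. So $\lambda=3$ and $\Gamma=4$. The resulting regret is $\tilde O((S\log|\Pi|)^{1/3}T^{2/3})$, which allows exponentially many decisions.

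**Optimality.** Let $R^*(n)$ be the minimax regret against a fixed decision over $n$ oblivious rounds, and let $S$ divide $T$. Choosing a hard sequence for each of $S$ blocks in turn forces worst-case regret $SR^*(T/S)$, even if the learner knows $S$. On the other hand, $B(S)$ is exactly $S$ times the bound (1) at horizon $T/S$, optimized over $\eta\le1$. So Theorem 3.3(b) is optimal up to logarithms whenever that static bound is.

## 5 Key intuition and underlying theory

### 5.1 Why lifts exist

Suppose that each of several models is indistinguishable from some model in which $a$ is nearly optimal. We must find one decision that is good for all of them. A two-point belief lets us merge two groups of models, at the cost of adding unwanted mixtures. A second two-point belief removes at least half of an unwanted mixture. Logarithmically many steps of each kind suffice.

The removal step was suggested by the envelope argument of Myerson (1981), in which optimal choices determine values. The lemma is also related to the estimability of reward differences between Pareto-optimal actions in learnable finite games (Bartók et al., 2014).

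**Proof of Lemma 2.2.** Write $\varepsilon=\varepsilon(\eta)\ge1/T$. Subtract $f_M(a)$ from each $f_M$, which changes neither (F1) nor (2). Now $|f_M|\le1$ and $V\ge0$.

*Step 1: removing a mixture.* Let $|Y|=r|X|>0$ with $r\ge1$. We claim that every mixture $W$ satisfies

$$V(X)\le V(X+W)+J\big(G_a(X,Y)+2\varepsilon|Y|\big)+3\varepsilon|W|. \tag{7}$$

Put $W_k=W/(1+r)^k$. Apply (F1) to $X+W_{k+1}$ and $Y+rW_{k+1}$, each with its best decision. Their sum is $X+Y+W_k$, and by (F3) their information is at most $\mathsf I_\pi(X,Y)$. Since $V(Y+rW_{k+1})\ge0$, we get

$$V(X+W_{k+1})\le V(X+W_k)+G_a(X,Y)+\varepsilon\big(2|Y|+2^{-k}|W|\big).$$

Sum over $0\le k<J$, and use $V(X)\le V(X+W_J)+2^{-J}|W|$ with $2^{-J}\le\varepsilon$. This proves (7).

*Step 2: merging groups.* Let $h=3J$ and $n=2^h$. Take pairs $(X_i,Y_i)_{i\le n}$ with $|X_i|=1\le|Y_i|$. Put $Y_i^\circ=Y_i/|Y_i|$ and $G_i=G_a(X_i,Y_i)$. A subscript $U\subseteq[n]$ denotes the sum over $i\in U$.

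Given a partition $U=U_1\sqcup U_2$ and a mixture $W$, define the mixtures

$$W^+=\tfrac12(W+Y_U-Y_U^\circ),\qquad W'=Y^\circ_{U_2}+W^+,\qquad W''=Y^\circ_{U_1}+W^+ .$$

Then $W'+W''=W+Y_U$. The pair $(X_{U_1}+W',\,X_{U_2}+W'')$ is a sum of pairs with mass ratio one: $(X_i,Y_i^\circ)$ for $i\in U_1$, $(Y_i^\circ,X_i)$ for $i\in U_2$, and $(W^+,W^+)$. By (F3) and (F4), its information is at most $\sum_{i\in U}\mathsf I_\pi(X_i,Y_i)$. Hence (F1) gives

$$V(X_{U_1}+W')+V(X_{U_2}+W'')\le V(X_U+W)+G_U+\varepsilon\big(2|Y_U|+|W|\big).$$

Start from $U=[n]$ and $W=0$, and halve every group $h$ times. At depth $d$ the added mixtures have total mass $d\,|Y_{[n]}|$. Sum over the tree, and then apply (7) at each leaf:

$$\sum_iV(X_i)\le V(X_{[n]})+(h+J)G_{[n]}+\Big(5h+\tfrac{h(h-1)}2+2J\Big)\varepsilon|Y_{[n]}|. \tag{8}$$

Here $h+J=K$. The last bracket is at most $K^2-1$, because $J\ge2$.

*Step 3: sampling and duality.* Let $(X,Y)$ have any finitely supported law on pairs with $|X|=1\le|Y|$, and apply (8) to $n$ independent copies. By Fact C.3 and $n\ge8T^3$,

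$$\mathbb EV(X_{[n]}/n)\le V(\mathbb EX)+\sqrt{2\log|\Pi|/n}\le V(\mathbb EX)+\varepsilon .$$

Dividing (8) by $n$ and taking expectations therefore gives

$$\min_{e\in\Delta(\Pi)}\mathbb E\big[V(X)-f_X(e)-KG_a(X,Y)-K^2\varepsilon|Y|\big]\le0 .$$

By Fact C.1, one $e$ works for all laws, and in particular for all point masses. Homogeneity gives (2) for $X\ne0$, and the case $X=0$ is trivial. ∎

### 5.2 Why the levels pay for themselves

Call each increase of a counter a *certificate*. By (4), a certificate at rate $\eta$ is worth $L/\eta$ in expected reward. Half of this pays for launching more probes. The other half accumulates until it covers the cost $TA(\eta)$ of running the master at rate $\eta$.

Conversely, suppose the comparator beats the lift on many disjoint intervals. An oblivious environment cannot avoid the probes, and the launch probability grows in proportion to the counter. The counter therefore grows geometrically, and the level unlocks after about $N_j\log T$ such intervals. Any remaining regret is an advantage of the lift over the master, which (3) controls directly.

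## 6 Conclusion and future directions

The maximin value of AIR controls regret against all comparator sequences at once, with an overhead that is the same for every problem. It also controls regret in hindsight, at a cost of one logarithmic factor.

Three questions remain. The exponent 5 in Theorem 3.3 is probably not optimal. Theorems 3.3 and 3.4 use different algorithms, and we have not proved a high-probability bound for moving comparators. Finally, our rules solve feasibility problems over the whole model class, and we make no claim about their running time.

## Appendix A: Proofs for moving comparators

### A.1 From beliefs to update rules

Parts (i) and (ii) of the next lemma are the duality argument of Lattimore and György (2021) and Xu and Zeevi (2023). Part (iii) adds a fixed point, in the spirit of Blum and Mansour (2007).

Fix $\alpha\in(0,1/2]$, a positive $q\in\Delta(Z)$, a bounded function $g(M,z,\pi)$, and a concave $s:(0,\infty)\to\mathbb R$. Let $\Delta_\alpha$ be the set of distributions on $Z$ with all coordinates at least $\alpha/|Z|$. Define

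$$F_\pi(\nu)=\inf_{Q}\ \mathbb E_{(M,z)\sim\nu,\ o\sim M(\pi)}\Big[g(M,z,\pi)-s\Big(\frac{Q[o](z)}{q(z)}\Big)\Big],$$

where $Q$ ranges over measurable maps into $\Delta_\alpha$. Call $p$ *$c$-feasible* if $\mathbb E_{\pi\sim p}F_\pi(\nu)\le c$ for all $\nu$.

**Lemma A.1 (Duality).**

*(i) If $\min_\pi F_\pi(\nu)\le c$ for all $\nu$, then a $c$-feasible $p$ exists.*

*(ii) If $p$ is $c$-feasible and $c'>c$, then some update rule satisfies $\mathbb E_{p,M}[g(M,z,\pi)-s(Q(z)/q(z))]\le c'$ for all $M,z$.*

*(iii) Let $g=f_M(b_z)-f_M(\pi)$, and suppose the hypothesis of (i) holds for every $b\in\Delta(\Pi)^Z$. Let $\mathcal D$ be a closed convex set of pairs $(a,b)$ in which every $a\in\Delta(\Pi)$ appears. Then there is $(a,b)\in\mathcal D$ such that $a$ is $c$-feasible for $b$.*

**Proof.** Each $F_\pi$ is an infimum of linear functions, so it is concave. Part (i) follows from Fact C.1.

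For (ii), work in $L^2$ of the dominating measure. The tuples $(Q[\pi,\cdot])_\pi$ form a bounded closed convex set, which is weakly compact. The objective is linear in $\nu$. It is convex and norm-continuous in $Q$, by bounded convergence, and hence weakly lower semicontinuous. Fact C.1 gives one $Q$ with value at most $c$ for all $\nu$, including point masses. Round its values to a fine finite net of $\Delta_\alpha$. By uniform continuity, this costs at most $c'-c$.

For (iii), feasibility is a family of constraints that are affine in $(a,b)$. So the correspondence
$$(a,b)\mapsto\{a':a'\text{ is }c\text{-feasible for }b\}\times\{b':(a,b')\in\mathcal D\}$$
has a closed graph and nonempty convex values. Fact C.2 gives a fixed point. ∎

For $s(x)=\eta^{-1}\log x$, take $Q$ to be $(1-\alpha)$ times the posterior plus $\alpha\,\mathrm{Unif}(Z)$. This gives

$$F_\pi(\nu)\le\mathbb E_\nu g-\frac{\mathsf I_\pi(\nu)+\mathrm{KL}(\nu_Z,q)}\eta+\frac1\eta\log\frac1{1-\alpha}, \tag{9}$$

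and the last term is strictly less than $2\alpha/\eta$.

### A.2 Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** By (F1) and (9), the hypothesis of Lemma A.1(iii) holds with $c=A(\eta)-\eta^{-1}\log(1-\alpha)$. Let $\mathcal D$ consist of the pairs in which $b_u$ is the point mass at $u$ and $b_j$ is an $\eta_j$-lift of $a$. This set is closed and convex because (2) is affine, and every $a$ appears in it by Lemma 2.2. Apply (iii), and then (ii). ∎

**Proof of Lemma 3.2.** Write $\varepsilon=\varepsilon(\eta)$. Let $g(M,0,\pi)=f_M(a)-f_M(\pi)$ and $g(M,u,\pi)=(f_M(u)-f_M(e))/\kappa$. We have $2\alpha/\eta\le\varepsilon$. So by (9) and Lemma A.1(i)–(ii), it suffices to find, for each $\nu$, a decision $\pi$ with

$$\mathbb E_\nu g-\eta^{-1}\big(\mathsf I_\pi(\nu)+\mathrm{KL}(\nu_Z,q)\big)\le K\varepsilon. \tag{10}$$

Represent $\nu$ by a mixture $Y$ for index $0$ and mixtures $X_u$ for the other indices. Put $X=\sum_uX_u$, so that $|X|+|Y|=1$.

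If $|X|>1/2$, then $\mathrm{KL}(\nu_Z,q)\ge1/8$ by Pinsker's inequality and $q(0)\ge3/4$. A maximizer $\pi$ of $f_Y$ has $\mathbb E_\nu g\le1/\kappa\le1/8$. Since $\eta\le1$, (10) follows.

If $|X|\le1/2$, let $\pi$ attain
$$G^*=\max_\pi\{f_Y(\pi)-f_Y(a)+\mathsf I_\pi(\nu)/\eta\}.$$
By (F2), $G^*\ge G_a(X,Y)$. Apply (F1) with $a$ assigned to $Y$ and $u$ assigned to $X_u$, and separately apply (2). This gives

$$\sum_uf_{X_u}(u)-V(X)\le G^*+\varepsilon,\qquad V(X)-f_X(e)\le KG^*+K^2\varepsilon .$$

Adding and dividing by $\kappa$ yields $\kappa^{-1}\big(\sum_uf_{X_u}(u)-f_X(e)\big)\le G^*+K\varepsilon$. This implies (10). ∎

### A.3 The cost of a level

In this subsection and the next, fix a level $j$ and write $\eta=\eta_j$, $\varepsilon=\varepsilon(\eta_j)$, $N=N_j$ and $e_t=e_t^j$. Let $\mathrm{Cost}_j$ be the expected sum of $f_t(a_t)-f_t(\pi_t)$ over the rounds in which a probe of level $j$ plays.

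**Lemma A.2 (A level pays for unlocking).** *In every adaptive environment,*
$$\mathrm{Cost}_j+TA(\eta)\,\mathbb P(\text{level }j\text{ unlocks})\le\frac{\beta L}{2\eta}.$$

**Proof.** Let $k$ be the final counter. The probe on an interval $I$ is launched with probability at most $(\mathbb Ek+\beta)/N$. Once launched, it plays at most $\sigma|I|/J$ times in expectation. By (6), the sum of $\log(Q(0)/q(0))$ over its plays is at most $2\alpha$ minus its credit. The credits of all probes total at least $Lk$. So (4) gives

$$\mathrm{Cost}_j\le\frac{\mathbb Ek+\beta}N\sum_I\Big(\frac{\sigma\kappa\varepsilon|I|}J+\frac{2\alpha}\eta\Big)-\frac L\eta\mathbb Ek .$$

There are at most $2T$ dyadic intervals, with total length at most $JT$. Since $\sigma\kappa\le1$ and $4T\alpha/\eta\le1/\eta\le T\varepsilon$, the sum over $I$ is at most $2T\varepsilon=NL/(2\eta)$. Hence
$$\mathrm{Cost}_j\le\frac L{2\eta}(\beta-\mathbb Ek).$$
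If the level unlocks, then $k\ge N$, and so $Lk/(2\eta)\ge2T\varepsilon\ge TA(\eta)$. ∎

### A.4 Regret before a level unlocks

Let $\tau$ be the round in which level $j$ unlocks, or $T$ if it never does.

**Lemma A.3 (Advantage over the lift).** *Suppose the environment is oblivious and $\rho\ge1/T$. Every $u\in\Pi^T$ with $S=S(u)$ satisfies*

$$\mathbb E\sum_{t\le\tau}[f_t(u_t)-f_t(e_t)]\le C\rho^{-2}J^5\Big(\frac{S\log|\Pi|}\eta+TA(\eta)\Big).$$

**Proof.** *Step 1: decoupling.* Give the master and each level independent sources of randomness, including separate tables of observations $o_t(\pi)\sim M_t(\pi)$. This is possible because the models are fixed in advance. Let $\mathcal G$ be generated by $(\xi_t)_t$ and by all the sources except that of level $j$.

Level $j$ affects the rest of the algorithm only by unlocking. Consider the run in which the master ignores that event. Its sequence $(a_t,e_t)_{t\le T}$ is $\mathcal G$-measurable, and it agrees with the true sequence for $t\le\tau$. Using this run, define for $v\in\Pi$

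$$d_t(v)=\mathbf 1\{\xi_t=j\}\Big(\frac{f_t(v)-f_t(e_t)}\kappa-\kappa\varepsilon\Big).$$

The event $\{t\le\tau\}$ and the lift $e_t$ are determined before $\xi_t$ is drawn. Therefore

$$\mathbb E\sum_{t\le\tau}[f_t(u_t)-f_t(e_t)]\le\kappa^2\varepsilon T+\frac\kappa\sigma\,\mathbb E\sum_{t\le\tau}d_t(u_t). \tag{11}$$

Put $\theta=18JL/\eta$. Call a dyadic interval $I\subseteq[T]$ *heavy* if $\sum_{t\in I}d_t(v)\ge\theta$ for some $v$. Singletons are not heavy. The heavy intervals that are minimal under inclusion are disjoint and $\mathcal G$-measurable. Let $D$ be the number of them that start by round $\tau$.

*Step 2: counting.* Start from $[2^{J-1}]$, and repeatedly halve any interval of either of the following types.

* It contains both $t$ and $t+1$, where $t$ is the last round of a constant piece of $(u_1,\dots,u_\tau)$.
* It is heavy and contained in $[\tau]$.

At most $JS$ intervals have the first type. At most $JD$ have the second, since each of them contains a minimal heavy interval. So the final partition has at most $1+J(S+D)$ parts. Each part that meets $[\tau]$ lies in one constant piece and is not heavy. Hence

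$$\sum_{t\le\tau}d_t(u_t)\le\theta\big(1+J(S+D)\big). \tag{12}$$

*Step 3: a probe detects a heavy interval.* Condition on $\mathcal G$, on the history before a heavy interval $I$, and on the launch of its probe. Let $v$ witness that $I$ is heavy. Delete from $I$ the prefix, possibly empty, on which the sum of $d_t(v)$ is smallest. The remaining interval $I'$ has sum at least $\theta$, and all its prefixes have nonnegative sums.

Let $\chi_t$ indicate that the probe is live at the start of round $t$. When $\chi_t=1$ and $\xi_t=j$, the probe plays with probability $1/J$. Its credit never exceeds $L+1$, and $L\ge1$. So (5) and (6) give

$$\frac\eta J\,\mathbb E\sum_{t\in I'}\chi_td_t(v)\le L+4(L+1)\le9L .$$

Since $\chi_t$ is nonincreasing, the sum inside the expectation is nonnegative. If the counter does not move during $I$, the probe stays live throughout, and the sum is at least $\theta$. This event therefore has conditional probability at most $9LJ/(\eta\theta)=1/2$.

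*Step 4: growth of the counter.* Suppose a minimal heavy interval begins while the counter equals $k<N$. By Step 3, the counter moves during that interval with conditional probability at least $\frac12\min\{1,(k+\beta)/N\}$. Summing the expected waiting times gives

$$\mathbb ED\le\sum_{k=0}^{\lceil N\rceil-1}2\Big(1+\frac N{k+\beta}\Big)\le2+2N\Big(2+\frac1\beta+\log(N+1)\Big).$$

We have $N\le T+1$. Since $\rho\ge1/T$, we also have $L\le CJ\log|\Pi|$, and hence $1/\beta\le CJ/\rho$. Thus $\mathbb ED\le2+CNJ/\rho$.

Insert this and (12) into (11). Using $\kappa/\sigma\le CJ^2/\rho$ and $NL/\eta=4T\varepsilon$, we obtain the bound

$$C\frac{J^4SL}{\rho\eta}+C\frac{J^5T\varepsilon}{\rho^2}.$$

The lemma follows from $L\le CJ\log|\Pi|$ and $T\varepsilon=TA(\eta)+1/\eta$. ∎

### A.5 Proof of Theorem 3.3

Let $z_t\in Z$ be determined before round $t$, and let $b_{t,z}$ be the distribution attached to index $z$ in that round. Put $\ell_t(z)=\log(1/q_t(z))\in[0,L]$. The master updates with probability $1-m\sigma\ge(1+\rho/4)^{-1}$. By (3),

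$$\mathbb E\sum_t[f_t(b_{t,z_t})-f_t(a_t)]\le\mathbb E\sum_tA(\hat\eta_t)+\frac{2\alpha T}{\eta_0}+\frac1{1-m\sigma}\mathbb E\sum_t\frac{\ell_t(z_t)-\ell_{t+1}(z_t)}{\hat\eta_t}.$$

Since $\hat\eta_t$ is nondecreasing, the last sum is at most

$$P:=\frac{\ell_1(z_1)}{\eta_0}+\sum_{t\ge2:\ z_t\ne z_{t-1}}\frac L{\hat\eta_t}.$$

Also $\sum_tA(\hat\eta_t)\le TA(\eta_0)+\sum_jTA(\eta_j)\mathbf 1\{j\text{ unlocks}\}$. Add $\sum_j\mathrm{Cost}_j$ to both sides, and apply Lemma A.2 with $\sum_j1/\eta_j\le1/\eta_0$. This gives

$$\mathbb E\sum_t[f_t(b_{t,z_t})-f_t(\pi_t)]\le TA(\eta_0)+\frac{\rho}{\eta_0}\Big(\frac{\log|\Pi|}4+\frac15\Big)+\Big(1+\frac\rho4\Big)\mathbb EP. \tag{13}$$

**Part (a).** Take $z_t$ equal to the fixed comparator. Then $\ell_1(z_1)\le\log|\Pi|+\rho/10$. So the right side of (13) is at most
$$TA(\eta_0)+\frac{(1+\rho/2)\log|\Pi|+0.325\rho}{\eta_0}.$$
Since $0.325\le\frac12\log2$, the claim follows.

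**Part (b).** The claim is trivial if $\rho<1/T$, because regret is at most $T$. Otherwise $L\le CJ\log|\Pi|$. Fix $\eta\in(0,1]$ and put $S=S(u)$.

If $\eta<2\eta_0$, take $z_t=u_t$. Then $P\le SL/\eta_0\le2SL/\eta$, and (13) gives $\mathfrak R_T(u)\le R_0+CSL/\eta$.

If $\eta\ge2\eta_0$, choose the level with $\eta/2<\eta_j\le\eta$, and let $\tau$ be as in Appendix A.4. Take $z_t=j$ for $t\le\tau$, and $z_t=u_t$ afterwards. There are at most $S$ switches, all in rounds with $\hat\eta_t\ge\eta_j$. So $P\le L/\eta_0+SL/\eta_j$, and (13) gives

$$\mathfrak R_T(u)\le CJR_0+\frac{CSL}\eta+\mathbb E\sum_{t\le\tau}[f_t(u_t)-f_t(e_t^j)].$$

Apply Lemma A.3, using $A(\eta_j)\le A(\eta)$ and $1/\eta_j\le2/\eta$. Taking the infimum over $\eta$ completes the proof. ∎

## Appendix B: Proofs for hindsight comparators

### B.1 From mutual information to Hellinger information

Write $D_{\mathrm H}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Given a belief, let $M_z$ be the mean model conditional on $z$, and let $\bar M$ be the overall mean. Define
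$$\mathsf H_\pi(\nu)=\mathbb E_zD^2_{\mathrm H}(M_z(\pi),\bar M(\pi)).$$
For a random distribution $P$ and a fixed $P'$, the triangle inequality and convexity give

$$\mathbb ED_{\mathrm H}^2(P,\mathbb EP)\le4\,\mathbb ED_{\mathrm H}^2(P,P'). \tag{14}$$

The next proof uses Maurey's empirical method to shrink the support of a belief.

**Lemma B.1 (Comparison of information measures).** *For every belief $\nu$, all $b_z\in\Delta(\Pi)$ and all $\eta>0$,*

$$\min_\pi\Big\{\mathbb E_\nu[f_M(b_z)-f_M(\pi)]-\frac\Lambda\eta\mathsf H_\pi(\nu)\Big\}\le A(\eta)+\frac{1+\Lambda/\eta}T .$$

**Proof.** Draw $z_1,\dots,z_n$ independently from $\nu_Z$, where $n=\lceil2T^2\log|\Pi|\rceil$. Each $M_{z_i}(\pi)$ has density at most $n$ with respect to the average of these $n$ laws. Since $\Lambda=4(2+\log n)$, Fact C.4 and (14) give

$$\mathsf I_\pi(M_{z_1}/n,\dots,M_{z_n}/n)\le\frac\Lambda n\sum_iD_{\mathrm H}^2(M_{z_i}(\pi),\bar M(\pi)).$$

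Let $\psi_\pi(z)=f_{M_z}(b_z)-f_{M_z}(\pi)-\frac\Lambda\eta D^2_{\mathrm H}(M_z(\pi),\bar M(\pi))$. By (F1), every sample satisfies $\min_\pi\frac1n\sum_i\psi_\pi(z_i)\le A(\eta)$. Each $\psi_\pi$ takes values in an interval of length $2+2\Lambda/\eta$. So Fact C.3 gives $\min_\pi\mathbb E\psi_\pi\le A(\eta)+(1+\Lambda/\eta)/T$. ∎

### B.2 Proof of Theorem 3.4

Use Lemma A.1 with $Z=\Phi$, $\alpha=1/(16T)$, $g=f_M(b_z)-f_M(\pi)$ and $s(x)=\gamma(1-x^{-1/2})$, where $\gamma=8\Lambda/\eta$.

Let $P_o$ be the posterior of $z$, and take $Q=(1-\alpha)P_o+\alpha\,\mathrm{Unif}(Z)$. Since $(1-\alpha)^{-1/2}\le1+\alpha$,

$$\mathbb E\Big[1-\sqrt{q(z)/Q(z)}\Big]\ge\frac12\mathbb ED^2_{\mathrm H}(P_o,q)-\alpha\ge\frac18\mathsf H_\pi(\nu)-\alpha .$$

The last step uses (14) and the identity $\mathsf H_\pi(\nu)=\mathbb ED_{\mathrm H}^2(P_o,\nu_Z)$. By Lemma B.1, the hypothesis of Lemma A.1(iii) holds with $c=A(\eta)+(1+1.5\Lambda/\eta)/T$.

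Take $\mathcal D=\{(p,b):b_\phi=\phi(p)\text{ for all }\phi\}$ and $c'=A(\eta)+(1+2\Lambda/\eta)/T$. For every positive $q$, parts (iii) and (ii) give $p$ and $Q$ such that, for all $M$ and $\phi$,

$$\mathbb E_{p,M}\sqrt{\frac{q(\phi)}{Q(\phi)}}\le1-\frac{f_M(\phi(p))-f_M(p)-c'}\gamma\le\exp\Big(-\frac{f_M(\phi(p))-f_M(p)-c'}\gamma\Big).$$

The algorithm starts with $q_1=\mathrm{Unif}(\Phi)$. In round $t$ it plays the $p$ given by $q_t$ and sets $q_{t+1}=Q[\pi_t,o_t]$.

Let $R_t(\phi)$ be the regret against $\phi$ through round $t$. By the last display,
$$e^{(R_t(\phi)-tc')/\gamma}\sqrt{q_1(\phi)/q_{t+1}(\phi)}$$
is a supermartingale that starts at 1. Using $q_{T+1}(\phi)\le1$ and summing over $\phi$, we get
$$\mathbb E\max_\phi e^{(R_T(\phi)-Tc')/\gamma}\le|\Phi|^{3/2}.$$
By Markov's inequality, with probability at least $1-\delta$,

$$\max_\phi R_T(\phi)\le TA(\eta)+1+\frac\Lambda\eta\Big(2+12\log\frac{|\Phi|}\delta\Big).$$

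Since $2\le3\log|\Phi|$, the theorem follows. ∎

### B.3 Proof of Theorem 3.5

Let $n$ be a large integer, and take $T=n^6$, $|\Pi|=n^{13}$ and $r=n^{-5}$. Under the model $M_i$, arm $i$ has reward 1 and all other arms have reward 0. The learner observes its own reward. In addition, $i$ is announced with probability $r$, independently of everything else.

*The bound (1) is small.* Fix a belief on $(i,z)$ with $z\in\Pi$. Put

$$w_v=\mathbb P(z=v),\qquad \mu_v=\mathbb P(i=v),\qquad x_v=\mathbb P(i=v\mid z=v),$$

and let $U=\{v:\mu_v\ge n^{-2}\}$, so that $|U|\le n^2$.

The announcements alone give $\mathsf I_\pi\ge r\sum_vw_v\,\mathrm{kl}(x_v,\mu_v)$ for every $\pi$, where $\mathrm{kl}$ is the binary relative entropy. We have $\mathrm{kl}(x,\mu)\ge x(\log(x/\mu)-1)$. If $v\notin U$ and $x_v\ge1/n$, then $x_v/\mu_v\ge n$. Hence, for every $\pi$,

$$\sum_{v\notin U}w_vx_v\le\frac1n+\frac{\mathsf I_\pi}{r(\log n-1)}.$$

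The observed reward and Pinsker's inequality give $\mathsf I_v\ge2w_v(x_v-\mu_v)^2$. By the Cauchy–Schwarz inequality,

$$\sum_{v\in U}w_vx_v\le\max_v\mu_v+\Big(\frac12\sum_{v\in U}\mathsf I_v\Big)^{1/2}.$$

Let $p$ play a maximizer of $\mu$ with probability $1-1/n$, and a uniform element of $U$ otherwise. If $U$ is empty, let it always play the maximizer. Put $\bar{\mathsf I}=\mathbb E_{\pi\sim p}\mathsf I_\pi$, so that $\sum_{v\in U}\mathsf I_v\le n^3\bar{\mathsf I}$. The expected regret of $p$ is at most

$$\frac2n+\frac{n^5\bar{\mathsf I}}{\log n-1}+\sqrt{n^3\bar{\mathsf I}/2}\ \le\ \frac3n+\Big(\frac{n^5}{\log n-1}+n^4\Big)\bar{\mathsf I}\ \le\ \frac3n+\frac{3n^5}{\log n}\bar{\mathsf I}.$$

Thus $\eta=\log n/(3n^5)$ has $A(\eta)\le3/n$, and $\log|\Pi|/\eta+TA(\eta)\le42n^5$.

*Regret in hindsight is large.* The environment draws a uniform arm, keeps it until it is announced, and then draws a fresh one. Until the learner first earns a reward, the current arm is conditionally uniform on at least $|\Pi|-T$ arms. So the learner ever earns a reward with probability at most $T/(|\Pi|-T)$. This gives $\mathbb E\sum_tf_t(p_t)\le T^2/(|\Pi|-T)\le1$, and therefore $\sum_tf_t(p_t)\le10$ with probability at least $0.9$.

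The horizon contains at least $n/\log n$ disjoint blocks of length $\ell=\lfloor n^5(\log n)/4\rfloor$. Independently, each block has no announcement with probability $(1-r)^\ell\ge e^{-2r\ell}\ge n^{-1/2}$. So with probability at least $1-e^{-\sqrt n/\log n}$, some block has no announcement, and one arm earns $\ell$ in that block.

For large $n$, the regret in hindsight is therefore at least $\ell-10\ge n^5(\log T)/30$ with probability at least $1/2$. This proves the theorem with $c=1/1260$. ∎

## Appendix C: Technical background

**Fact C.1 (Minimax theorem; Fan, 1953).** Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. Let $F:\mathcal X\times\mathcal Y\to\mathbb R$ be convex and lower semicontinuous in $x$, and concave in $y$. Then $\min_x\sup_yF=\sup_y\min_xF$.

**Fact C.2 (Kakutani's theorem).** A correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

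**Fact C.3 (Maximal inequality).** Suppose each of $k$ random variables is an average of $n$ independent terms, and each term lies in an interval of length $2b$. By Hoeffding's lemma, the expected largest one-sided deviation from the means is at most $b\sqrt{2\log k/n}$.

**Fact C.4 (KL and Hellinger distance; Yang and Barron, 1998).** If $P$ and $P'$ are probability measures with $dP/dP'\le n$, then $\mathrm{KL}(P,P')\le(2+\log n)D_{\mathrm H}^2(P,P')$.
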